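# BEYOND THE ANCHORS: POOLED QUERIES AND THE COST OF CERTIFIED PARALLEL DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dependence certificate bounds the total correlation of a parallel decoding step under every joint law that agrees with the observed denoiser outputs. Recent certificates spend extra forward passes on a few anchor positions. We study how far other queries can improve on them, assuming exact outputs and strictly positive laws. For confident tokens, we construct a certificate that clamps overlapping pools of positions to their modes and is valid under arbitrary dependence. On independent tokens in the high-confidence limit, $q$ pooled passes exempt $2^q$ positions from the excess-bit charge. No choice of queries exempts more, and anchor queries exempt at most $q+1$. Our main result concerns complete generations of length $n$ and entropy at most $H$, whose per-step certificates must sum to at most $\varepsilon\le1$ in every run. The minimax number of passes needed to finish with probability $2/3$ is $\Theta(H^2/\varepsilon)$, provided that $H$ exceeds a polylogarithmic threshold and $H^2/\varepsilon\le n^{1-\theta}$ for a fixed $\theta>0$. In the same regime, anchor-based samplers need $n(1-2\varepsilon/H)$ passes. A Borsuk–Ulam argument shows that the quadratic lower bound persists, up to a factor $\log^2 n$, when the certificate may use every pass of the run.

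## 1 INTRODUCTION

When a masked diffusion model draws several tokens independently from exact marginals, the error is their conditional total correlation. The excess-bit criterion bounds this error by charging every position its entropy, except for one *free position* (Ben-Hamu et al., 2025). Anonymous (2026) identifies the tightest bounds available from entropies, from marginal vectors, and from passes that clamp an anchor. In the experiments of that paper, the anchor queries cost more passes than they save.

Those results optimize the bound for given queries. We also optimize the queries, and we count every pass. Table 1 illustrates the outcome for one step. All results assume exact outputs and strictly positive laws.

**Table 1.** The best certificate for $m\ge2$ independent Bernoulli($p$) tokens, whose true total correlation is zero. Here $\lambda=mp\le\frac12$ and $h$ is the entropy of one token.

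| Extra passes | Best certificate | Results |
|---|---|---|
| $q$ anchor passes | at least $(m-q-1)h$ | Thm. 5 |
| $q$ arbitrary passes | $(m-2^q)_+h$, plus at most $4q\lambda mh$ | Thm. 5 |
| $\lceil64\ln m\rceil\le q\le m^{1-\theta}$ | $\Theta_\theta(\lambda^2\log m)$, for large $m$ and $\lambda\ge1/m$ | Thm. 4, Prop. 6 |
| $q\le m-2$ | at least $p^2/160$ | Thm. 7 |
| $q=2m-3$ | $O_m(p^3\log(1/p))$ | Thm. 7 |

We make three contributions.

- **A pooled certificate** (Section 3.1). Suppose that the expected number $\lambda$ of non-modal tokens in a set of size $m$ is at most $\frac12$. One round of $O(\log m)$ passes then gives a certificate of at most a logarithmic multiple of the true total correlation, plus $O(\lambda)$ times the sum of the entropies.
- **Limits of arbitrary queries** (Section 3.2). On independent tokens in the high-confidence limit, each pass can double the number of free positions, and no more. Removing the remaining second-order term costs at least as many passes as sequential decoding.
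- **The cost of a certified generation: main result** (Section 4). When $H$ is at least polylogarithmic and $H^2/\varepsilon\le n^{1-\theta}$, the minimax cost at success probability $2/3$ is $\Theta_\theta(H^2/\varepsilon)$ passes, with no logarithmic gap. For polylogarithmic $H$ and constant $\varepsilon$, this is polylogarithmic in $n$, while anchor-based samplers need $(1-o(1))n$ passes.

**Relation to prior work.** Our notion of certificate is that of Anonymous (2026). Asadov et al. (2026) also study what marginals reveal about total correlation. The closest query design is PUNT (Azangulov et al., 2026), which uses $O(\log m)$ passes indexed by binary labels. It tests independence at one candidate outcome under a stability assumption. Our certificate bounds the full total correlation of a confident set without that assumption. Kawata et al. (2026) share probes across tests and prove upper and lower bounds for targets with hidden forest structure.

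Cai & Li (2026) reach divergence $\varepsilon$ in $O((1+H/\varepsilon)\log n)$ expected passes, with the error averaged over a random order. Our lower bound shows that certifying the sets actually chosen makes the dependence on $H$ quadratic. The query lower bounds of Chen et al. (2026) and Chen & Wang (2026) concern sampling from hidden codes. Our hard target is a product law, which can be sampled in one pass, so its whole cost comes from certification.

## 2 SETUP AND THE COST OF A CERTIFICATE

Let $\mathcal V$ have size $d\ge2$. Logarithms are binary, $h_2$ is the binary entropy, and $\mathrm e$ is Euler's number. A law is *positive* if every outcome has positive probability. A *pass* at a partial assignment returns the exact conditional marginals of all unassigned positions.

A step at state $z$ makes a *baseline pass* at $z$ and any number of *clamped passes* at extensions of $z$. It then selects a nonempty set $S$ of masked positions and commits them independently from the baseline marginals. Write $P$ for the conditional law of $X_S$, $P_i$ for its marginals, and $h_i=H(P_i)$. The error of the step is
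$$\mathrm{TC}(P)=\sum_{i\in S}h_i-H(P)=\mathrm{KL}\Big(P\,\Big\|\bigotimes_{i\in S}P_i\Big).$$
At each position, label a most probable token $0$, and put
$$m=|S|,\qquad p_i=1-P_i(0),\qquad \lambda_A=\sum_{i\in A}p_i,\qquad \lambda=\lambda_S,\qquad s=\sum_{i\in S}h_i .$$

**Definition 1** (Best certificate from $q$ passes). Given a list of clamped passes, a positive law on $\mathcal V^S$ is *consistent* with $P$ if it returns the same outputs on that list and on the baseline pass. Put
$$B_q(P)=\min_{\text{lists of at most }q\text{ passes}}\ \sup\{\mathrm{TC}(P'):P'\text{ is consistent with }P\}.$$
A list is *anchor-based* if the number of distinct positions it clamps is at most its length.

An adaptive procedure behaves identically on all consistent laws, so lower bounds on $B_q$ cover adaptive queries. The marginal-only, single-anchor and depth-$T$ chain-rule certificates of Anonymous (2026) all use anchor-based lists.

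**Definition 2** (Certified sampler). A sampler is *$\varepsilon$-certified* if, on every positive target and in every run, it reports numbers $\beta_k$ with $\sum_k\beta_k\le\varepsilon$. Here $\beta_k$ must bound $\mathrm{TC}(X_{S_k}\mid z_k)$ under every positive law that agrees with the passes of step $k$.

A run is *$\varepsilon$-certified in hindsight* if $\sum_k\mathrm{TC}(X_{S_k}\mid z_k)\le\varepsilon$ under every positive law that agrees with all passes of the run. In this weaker requirement, the extra passes may be made at arbitrary partial assignments.

Fix the randomness that a sampler uses to choose its sets and queries. The output then determines the run. If $p^\star$ is the target and $\mu$ is the output law, the chain rule gives the trajectory identity (Ben-Hamu et al., 2025; Anonymous, 2026, Thm. 27)
$$\mathrm{KL}(p^\star\|\mu)=\mathbb E\sum_k\mathrm{TC}(X_{S_k}\mid z_k)=\mathbb E\sum_k s_k-H(p^\star).\tag{1}$$
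The expectations are over the run with output $X\sim p^\star$. In particular, an $\varepsilon$-certified sampler has divergence at most $\varepsilon$ for every value of its selection randomness.

## 3 WHAT A FEW PASSES CAN CERTIFY

### 3.1 Pooled certificates

Confident tokens can be far from independent only if several of them leave their modes together. One clamped pool tests all outside positions for such an event. A few pools suffice to separate all pairs, as in group testing and separating systems (Dorfman, 1943; Rényi, 1961).

**Definition 3** (Pooling design). Pools $A_1,\dots,A_q\subseteq S$ have *strength* $\Delta>0$ if every nonempty $T\subseteq S$ has an element $J(T)$ with the following property: each $i\in T\setminus\{J(T)\}$ lies outside at least $\Delta$ of the pools that meet $T$. Put $\rho=q/\Delta$.

For $m\ge2$ there is a *binary design* with $q=\rho=\lceil\log m\rceil$, and a *balanced design* with $q=\lceil64\ln m\rceil$ and $\rho=8$ (Appendix A.1).

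Let $P_{i|A}$ be the marginal returned at $i$ when all positions of $A$ are clamped to $0$. Define
$$D_A=\sum_{i\in S\setminus A}\sum_{v\ne0}\big[P_i(v)-(1-\lambda_A)P_{i|A}(v)\big]\log\frac8{P_i(v)},\qquad U=2\lambda^2+\frac1\Delta\sum_{t=1}^qD_{A_t}.\tag{2}$$
The $q$ passes can run in parallel, and evaluating (2) takes $O(qmd)$ operations.

**Theorem 4** (Pooled certificate). *Let $P$ be positive, with $m\ge2$ and $\lambda\le\frac12$.*

*(i) $\mathrm{TC}(P)\le U$.*

*(ii) For every $L>0$, $U\le\rho\,\big(19\lambda s+L\,\mathrm{TC}(P)+5md\,2^{-L}\big)$. In particular,*
$$U\le\rho\Big(20\lambda s+\mathrm{TC}(P)\log\frac{5md}{\lambda s}\Big).$$

*(iii) If $P$ is a product law, then $U\le4\rho\lambda s$.*

Since $U$ depends only on the outputs, part (i) makes it a certificate.

For example, take $64$ independent bits with $p=10^{-4}$. The best marginal-only certificate is about $0.093$ bits, and by the next theorem six anchor passes leave more than $0.083$ bits. Six pooled passes give $U=\lambda^2\big(2+\frac32\log(8/p)\big)<0.0011$ bits.

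### 3.2 Limits of arbitrary queries

Let $e^{(q)}$ be the sum of the $h_i$ after the $\min\{m,2^q\}$ largest are removed. Thus $e^{(0)}$ is the excess-bit bound.

**Theorem 5** (Doubling of the free positions). *Let $P$ be a positive product law.*

*(i) If $\lambda\le\frac12$, then for every $q\ge0$,*
$$e^{(q)}-\lambda\log(\mathrm e d)\ \le\ B_q(P)\ \le\ e^{(q)}+4q\lambda s .$$

*(ii) If the marginals are identical, with entropy $h$, then $B_q(P)\ge(m-2^q)h$ for any $\lambda$.*

*(iii) For anchor-based lists, both lower bounds hold with $q+1$ in place of $2^q$.*

Because $s\ge\lambda\log(1/\lambda)$, both error terms in (i) are $o(s)$ as $\lambda\to0$ with $q$ and $d$ fixed, uniformly in $m$.

Once $2^q\ge m$, only a second-order term remains. We bound it from below on the following law. Fix a positive law $\tau$ on $\mathcal V\setminus\{0\}$ with $H(\tau)\le1$. For $0<p\le\frac12$, put $\nu_p(0)=1-p$ and $\nu_p(v)=p\,\tau(v)$. Then $h_2(p)\le H(\nu_p)\le2h_2(p)$.

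**Proposition 6** (A plateau). *For $m\ge2$ and $q\ge0$,*
$$B_q(\nu_p^{\otimes m})\ \ge\ \max\Big\{\binom m2p^2(1-p)^{m-2}\log\frac m{8(q+1)},\ \ m\,h_2(p)-\log\big(2(q+1)m\big)\Big\}.$$

Let $\frac1m\le\lambda\le\frac12$, fix $\theta\in(0,1)$, and let $m$ be large. Together with Theorem 4(iii), the proposition gives $B_q=\Theta_\theta(\lambda^2\log m)$ throughout the range $\lceil64\ln m\rceil\le q\le m^{1-\theta}$. On this law, $m^{1-\theta}$ passes improve on the balanced design by at most a constant factor.

**Theorem 7** (The second-order barrier). *Let $m\ge2$ and $mp\le1$.*

*(i) For $q\le m-2$, $B_q(\nu_p^{\otimes m})\ge(m-q)(m-q-1)\,p^2/320$.*

*(ii) For $d=2$, $B_{2m-3}(\nu_p^{\otimes m})=O_m(p^3\log(1/p))$.*

Fix $m$ and let $p\to0$. The least number of extra passes that yields a certificate of size $o(p\log(1/p))$ is then exactly $\lceil\log m\rceil$. A certificate of size $o(p^2)$ requires at least $m-1$ extra passes, which already suffice to decode the set sequentially.

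## 4 THE COST OF A CERTIFIED GENERATION

Let $N^\star(n,d,H,\varepsilon)$ be the least $N$ for which some $\varepsilon$-certified sampler finishes within $N$ passes, with probability at least $2/3$, on every positive target on $\mathcal V^n$ of entropy at most $H$. Baseline and clamped passes both count. The sampler may know $H$, but its certificates must be valid on all positive targets.

**Theorem 8** (Minimax cost). *Let $n\ge2$, $0<\varepsilon\le1$ and $\ell=\log(2nd/\varepsilon)$.*

*(i) $N^\star\le C(H+\ell^5)^2/\varepsilon$ for an absolute constant $C$.*

*(ii) If $H\ge16$ and $H^2/\varepsilon\le n^{1-\theta}$ with $\theta\in(0,1)$, then $N^\star\ge c_\theta H^2/\varepsilon$, where $c_\theta>0$ depends only on $\theta$.*

*Consequently, $N^\star=\Theta_\theta(H^2/\varepsilon)$ whenever $\ell^5\le H\le\sqrt{\varepsilon n^{1-\theta}}$.*

The exponent has a simple explanation. Suppose that the entropy is spread over many confident tokens, so that about $\Lambda=H/\log n$ of them are non-modal. With $t$ equal steps, the plateau makes the certificates sum to about $(\Lambda^2/t)\log n$. Reaching the plateau takes about $\log n$ passes per step. The total is therefore $\Lambda^2\log^2n/\varepsilon=H^2/\varepsilon$. Appendix B.1 attains this rate for dependent targets with unequal marginals.

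**Theorem 9** (Anchors and hindsight). *Let $n\ge2$, $1\le H\le n$ and $0<\varepsilon\le1$. There is a positive product target of entropy at most $H$ on which the following hold.*

*(i) An $\varepsilon$-certified sampler whose lists are all anchor-based makes at least $n(1-2\varepsilon/H)$ passes in every run.*

*(ii) Every run that is $\varepsilon$-certified in hindsight makes at least $c\min\{n,\ H^2/(\varepsilon\log^2n)\}$ passes, for an absolute constant $c>0$.*

Part (i) holds even if every minimum-entropy coupling is solved exactly. Part (ii) limits what can be gained by sharing passes between steps. It also shows that $\Omega(n)$ passes are necessary once $H\ge\max\{1,\sqrt{\varepsilon n}\log n\}$.

## 5 LIMITATIONS AND CONCLUSION

We assume exact outputs and report no experiments. Trained denoisers can violate even coherence (Anonymous, 2026), and (2) then carries no guarantee. The lower bounds apply to product commits and to certificates that never err, so they do not cover statistical tests or structural promises. The bounds of Theorem 8 match only in the stated range, and the hindsight bound is weaker by a factor $\log^2n$.

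Under these assumptions, conditional queries can save far more passes than they cost. On the hard target, anchor queries save at most a $2\varepsilon/H$ fraction of the sequential cost. In the range of Theorem 8, pooled queries reduce the cost to order $H^2/\varepsilon$, and other queries can improve on this by at most a constant factor in the worst case.

## A PROOFS FOR SECTION 3

### A.1 The two designs

For the binary design, give the positions distinct labels in $\{0,1\}^q$, and let $A_t$ contain those whose $t$-th bit is $1$. If $i\in T$ lies in every pool that meets $T$, its label is the bitwise OR of the labels in $T$. At most one $i$ has this label, so the design has strength $1$.

For the balanced design, draw $q=\lceil64\ln m\rceil$ independent uniform subsets. For $i\ne j$, the number of pools that contain $j$ but not $i$ is $\mathrm{Bin}(q,\frac14)$. By Hoeffding's inequality, it is below $q/8$ with probability at most $\exp(-q/32)\le m^{-2}$. Some family therefore works for all ordered pairs, and it has strength $q/8$. We fix one such family for each $m$.

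### A.2 Proof of Theorem 4

Let $Q=\bigotimes_iP_i$, $T=\{i:X_i\ne0\}$ and $K=|T|$. Put $w_i(0)=0$ and $w_i(v)=\log(8/P_i(v))$ for $v\ne0$. Write $W_B=\sum_{i\in B}w_i(X_i)$ and $\omega=\mathbb EW_S$. Since $h_i\ge h_2(p_i)\ge2p_i$,
$$2\lambda\le s,\qquad\omega\le s+3\lambda\le\tfrac52s.\tag{3}$$
Also $\rho\ge1$, because $m\ge2$.

*(i).* Let $x\ne0$ and $J=J(T)$. We have $P(x)\le P_J(x_J)$ and $Q(x)\ge(1-\lambda)\prod_{i\in T}P_i(x_i)$. Since $-\log(1-\lambda)\le2\lambda$,
$$\log\frac{P(x)}{Q(x)}\le2\lambda+\sum_{i\in T\setminus\{J\}}\log\frac1{P_i(x_i)}.$$
These outcomes have total probability at most $\lambda$.

For $x=0$, put $\Gamma=\mathbb E(K-1)_+$. Then $P(0)=1-\lambda+\Gamma$ and $Q(0)\ge1-\lambda$, so
$$P(0)\log\frac{P(0)}{Q(0)}\le\log(1+2\Gamma)\le3\Gamma .$$
Since $\log8=3$, the weights absorb this term, and summing over $x$ gives
$$\mathrm{TC}(P)\le2\lambda^2+\mathbb E\sum_{i\in T\setminus\{J(T)\}}w_i(X_i),\tag{4}$$
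where the sum is empty if $T=\emptyset$.

By the union bound, $a:=P(X_A=0)\ge1-\lambda_A$. Definition (2) can be rewritten as
$$D_A=\mathbb E\big[W_{S\setminus A}\mathbf 1_{X_A\ne0}\big]+\Big(1-\frac{1-\lambda_A}a\Big)\mathbb E\big[W_{S\setminus A}\mathbf 1_{X_A=0}\big].\tag{5}$$
The coefficient in parentheses lies in $[0,\lambda]$. By Definition 3, at every outcome,
$$\sum_tW_{S\setminus A_t}\mathbf 1_{X_{A_t}\ne0}\ge\Delta\sum_{i\in T\setminus\{J(T)\}}w_i(X_i).$$
Combining this with (4) and (5) proves (i).

*(ii).* Equation (5) gives $D_A\le\mathbb E[W_S\mathbf 1_{K\ge2}]+\lambda\omega$. Put
$$f=\frac{\mathbf 1_{K\ge2}}L\sum_i\min\{w_i(X_i),L\},\qquad\text{so that }0\le f\le K .$$
Since $P_i(v)=8\cdot2^{-w_i(v)}$ for $v\neq0$, and $8u2^{-u}\le5$ for $u\ge0$,
$$\mathbb E[W_S\mathbf 1_{K\ge2}]-L\,\mathbb Ef\le\sum_i\sum_{v\ne0}P_i(v)(w_i(v)-L)_+\le5md\,2^{-L}.$$
The Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q2^f$. Let $K_i=|T\setminus\{i\}|$. Using $2^f-1\le f2^K\ln2$ and independence under $Q$,
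$$\log\mathbb E_Q2^f\le\mathbb E_Q[f2^K]\le\frac2L\sum_i\mathbb E[w_i(X_i)]\ \mathbb E_Q\big[2^{K_i}\mathbf 1_{K_i\ge1}\big].$$
The last expectation is at most $2(\mathbb E_Q2^{K_i}-1)\le2(\mathrm e^\lambda-1)\le3\lambda$. Hence
$$D_A\le L\,\mathrm{TC}(P)+7\lambda\omega+5md\,2^{-L}.$$
Substituting into (2) and using (3) gives the first bound. The second follows with $L=\log(5md/(\lambda s))$, which is positive because $s\le m\log d$.

*(iii).* For a product law, $D_A=\lambda_A\mathbb EW_{S\setminus A}\le\lambda\omega$. By (3), $U\le(1+\frac52\rho)\lambda s\le4\rho\lambda s$. ∎

### A.3 Proof of Theorem 5

*Upper bound.* Let $F$ contain the $\min\{m,2^q\}$ positions of largest entropy. Every law $P'$ with the given marginals satisfies $\mathrm{TC}(P')\le e^{(q)}+\mathrm{TC}(P'_F)$, because $H(P')\ge H(P'_F)$. If $|F|=1$, the last term vanishes. Otherwise, query the binary design on $F$. A consistent $P'$ has the same value of $U$ as $P$, so Theorem 4(i) and (iii) give $\mathrm{TC}(P'_F)\le4q\lambda s$.

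*Lower bounds.* Fix a list of at most $q$ passes, and group the positions according to which passes clamp them. There are at most $2^q$ classes, and at most $q+1$ if the list is anchor-based.

Choose any positive coupling of the marginals within each class, and make the classes independent. Each pass clamps a union of classes, so the resulting law is consistent with $P$. An arbitrary coupling is a limit of positive ones, obtained by mixing it with the product of its marginals. The supremum in Definition 1 is therefore at least $s-\sum_CH(R_C)$ for any couplings $R_C$ of the classes $C$.

For identical marginals, let all tokens in a class be equal. Then $H(R_C)=h$, which gives (ii).

For (i), let $\bar p=\max_{i\in C}p_i$. With probability $1-\bar p$, set the whole class to $0$. Otherwise, draw from a coupling of the laws $(P_i-(1-\bar p)\delta_0)/\bar p$. Any finite family of laws has a coupling whose entropy exceeds that of their majorization meet by at most $\log\mathrm e$ (Compton, 2022). The meet here has at most $d$ atoms, so
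$$H(R_C)\le h_2(\bar p)+\bar p\log(\mathrm ed)\le\max_{i\in C}h_i+\lambda_C\log(\mathrm ed).$$
Summing over classes proves (i). The smaller class count for anchor-based lists proves (iii). ∎

### A.4 Reduction to bits, and the proof of Proposition 6

Put $Y_i=\mathbf 1_{X_i\ne0}$. A positive law $R$ of $Y$ lifts to a positive law of $X$ by replacing each $1$ with an independent draw from $\tau$. Lifting commutes with conditioning on a partial assignment, and it preserves the total correlation of every set. It therefore suffices to prove lower bounds for $\nu_p^{\otimes m}$ when $d=2$. From now on, $Q$ denotes the Bernoulli($p$) product law and $K=\sum_iY_i$.

We use the small-support argument of Koller & Megiddo (1994). Consider the polytope of laws $R$ on $\{0,1\}^m$ that satisfy $R(K=2)=Q(K=2)=:\alpha$ and
$$\mathbb E_R\big[\mathbf 1_{Y\text{ extends }z}\,(Y_i-p)\big]=0$$
for every pass $z$, including the baseline, and every $i$ that is unassigned in $z$.

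The polytope contains $Q$. Counting normalization, it has at most $(q+1)m+2\le2(q+1)m$ equality constraints, so a vertex $R$ has at most $2(q+1)m$ atoms. For $0<t<1$, the law $(1-t)R+tQ$ is positive and consistent. By continuity, it suffices to bound $\mathrm{TC}(R)$.

The support bound gives $\mathrm{TC}(R)\ge mh_2(p)-\log(2(q+1)m)$. Next, let $G$ be the part of the support on which $K=2$. Data processing for the partition into $G$, $\{K=2\}\setminus G$ and $\{K\ne2\}$ gives
$$\mathrm{TC}(R)=\mathrm{KL}(R\|Q)\ge\alpha\log\frac\alpha{Q(G)}=\alpha\log\frac{\binom m2}{|G|}\ge\alpha\log\frac m{8(q+1)}.\qquad∎$$

### A.5 A hidden mixture, and the proof of Theorem 7

For $\delta\in[-1,1]^n$, let $R_\delta=\bigotimes_i\mathrm{Bernoulli}(p(1+\delta_i/2))$. Let $R=\frac12(R_\delta+R_{-\delta})$, generated by drawing a uniform sign $\sigma$ and then sampling from $R_{\sigma\delta}$. This law is positive because $p\le\frac12$. Call position $i$ *saturated* if $|\delta_i|=1$.

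**Lemma 10** (Hiding a sign). *For any $q$ partial assignments $z_1,\dots,z_q$, there is a $\delta$ with at least $n-q$ saturated positions such that $\sigma$ is uniform given each $z_t$. Conditioning on $z_t$ then leaves the joint law of the unassigned positions unchanged, and all their marginals are Bernoulli($p$).*

*Proof.* We use the parametrization familiar from necklace splitting (Hobby & Rice, 1965; Alon & West, 1986). For a unit vector $u\in\mathbb R^{q+1}$, cut $[0,n]$ into consecutive intervals of lengths $nu_j^2$, and give interval $j$ the sign of $u_j$. Let $\delta_i(u)$ be the integral of this sign function over $[i-1,i]$.

The map $u\mapsto\delta(u)$ is continuous and odd. At most $q$ unit cells have a cut in their interior, so at most $q$ positions are unsaturated. The map
$$u\mapsto\big(R_{\delta(u)}(Y\text{ extends }z_t)-R_{-\delta(u)}(Y\text{ extends }z_t)\big)_{t\le q}$$
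is continuous and odd from the $q$-sphere to $\mathbb R^q$, so it has a zero by the Borsuk–Ulam theorem. At this zero, Bayes' rule makes $\sigma$ uniform given each $z_t$. The remaining claims follow because the positions are independent given $\sigma$. ∎

**Lemma 11** (Dependence of the mixture). *Let $S$ contain $r$ saturated positions, and let $\Phi=\mathrm{TC}(R_S)$. If $rp\le1$, then $\Phi\ge r(r-1)p^2/320$. For any $r$, if $\Phi\le1$, then $\Phi\ge c_0\,r(r-1)p^2$ for an absolute constant $c_0>0$.*

*Proof.* Deleting positions cannot increase total correlation, so we keep only the saturated ones and assume $r\ge2$. We use the standard bound
$$\mathrm{KL}(R\|Q)\ge\mathsf D:=\sum_y\big(\sqrt{R(y)}-\sqrt{Q(y)}\big)^2 .$$

Put $\xi_i=\delta_i(Y_i-p)/(2(1-p))$. Then $|\xi_i|\le\frac12$, and $R_{\sigma\delta}$ has density $\prod_i(1+\sigma\xi_i)$ with respect to $Q$. Under $Q$, $\xi_i$ has mean zero and variance $\kappa=p/(4(1-p))\in[p/4,p/2]$. Given $\sigma$, it has mean $\sigma\kappa$ and second moment at most $\frac32\kappa$.

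Suppose that $rp\le1$, so that $r\kappa\le\frac12$. Let $Z=\sum_{i<j}\xi_i\xi_j$ and $a=\binom r2\kappa^2$. Then $\mathbb E_QZ=0$ and $\mathbb E_QZ^2=\mathbb E_RZ=a$. Grouping the terms of $Z^2$ by the overlap of the two pairs gives
$$\mathbb E_RZ^2\le a\big(\tfrac94+3r\kappa+\tfrac12(r\kappa)^2\big)\le4a .$$
By Cauchy–Schwarz,
$$a^2=(\mathbb E_RZ-\mathbb E_QZ)^2\le2\mathsf D\,(\mathbb E_RZ^2+\mathbb E_QZ^2)\le10a\mathsf D .$$
Hence $\Phi\ge a/10\ge r(r-1)p^2/320$.

Now suppose that $rp>1$. Applying the first bound to $\lfloor1/p\rfloor\ge2$ of the positions gives $\Phi\ge\frac29\cdot\frac1{320}$. Conditional independence also gives
$$\Phi\ge\sum_iI(Y_i;\sigma)-I(Y;\sigma)\ge\frac{rp}{20}-1 .$$
Here we bounded each $I(Y_i;\sigma)$ below by the Hellinger term at $Y_i=1$, using $(\sqrt{1\pm1/2}-1)^2\ge\frac1{20}$. Thus $\Phi\le1$ forces $rp\le40$, and the constant lower bound on $\Phi$ proves the second claim. ∎

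*Proof of Theorem 7.* (i) Apply Lemma 10 to the clamped passes, with $n=m$. The mixture is consistent with $Q$ and has at least $m-q$ saturated positions. Lemma 11 gives the bound.

(ii) Clamp $Y_j=1$ for each $1\le j<m$, and clamp $(Y_{<j}=0,\,Y_j=1)$ for each $2\le j<m$. These are $2m-3$ passes. Under a consistent law $R$, the first group forces pairwise independence. Hence $R(Y_{<j}=0,Y_j=1)\ge p-(j-1)p^2$. For $i<j<l$, the second group gives
$$R(Y_i=Y_j=Y_l=1)\le p^2-p\,R(Y_{<j}=0,Y_j=1)\le mp^3 .$$
The moments of $R$ and $Q$ thus agree up to order two, and all higher ones are $O_m(p^3)$. Inclusion–exclusion gives $|R(y)-Q(y)|=O_m(p^3)$ for every $y$. Therefore $\mathrm{TC}(R)=H(Q)-H(R)=O_m(p^3\log(1/p))$. ∎

## B PROOFS FOR SECTION 4 AND THE SAMPLER

### B.1 The pooled sampler and the proof of Theorem 8(i)

We may assume $H\le n\log d$. For a small absolute constant $c\le\frac14$ chosen below, put
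$$L=\log\frac{nd}{c\varepsilon},\qquad M=H+L^5,\qquad\eta=\frac{c\varepsilon}M,\qquad\gamma=\frac\eta L .$$
Then $L\ge1+\ln n$, $\eta L\le\frac14$ and $\log(1/\eta)=O(L)$. Implied constants do not depend on $c$ until it is fixed.

**Algorithm 1** (Pooled sampling).

1. Draw a uniform permutation $\pi$. Cut it into blocks at $t_0=0$ and $t_{j+1}=\min\{n,\ t_j+1+\lfloor\gamma t_j\rfloor\}$. Process the blocks in order, repeating steps 2–5 until the current block is committed.
2. Make a baseline pass. Sort the masked positions of the block so that $p_{(1)}\ge p_{(2)}\ge\cdots$, breaking ties by index.
3. If some $r$ satisfies $rp_{(r)}\ge\eta$, take the least such $r$ and let $S$ consist of the ranks $\lfloor r/2\rfloor+1,\dots,r$. Call this step *regular*. Otherwise let $S$ be the rest of the block, and call the step *closing*.
4. If $|S|=1$, put $\beta=0$. Otherwise put $\beta=U$, computed with the balanced design.
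5. If adding $\beta$ would raise the sum of the reported certificates above $\varepsilon/100$, decode all remaining positions one at a time. Otherwise report $\beta$ and commit $S$.

*Regular steps.* If $r\ge2$, then $m=\lceil r/2\rceil\le2\lfloor r/2\rfloor$. Minimality of $r$ gives, for $i\in S$,
$$\frac\eta r\le p_i<\frac\eta{\lfloor r/2\rfloor}\le\frac{2\eta}m\le\frac1{2m}.$$
Hence $\eta/2\le\lambda\le2\eta$ and $s\ge\sum_ip_i\log(1/p_i)\ge\frac\eta2\log(2m)$. If $r=1$, then $S$ is a singleton and $s\ge-\log(1-p_{(1)})\ge\eta$. In either case, the step uses $O(\log(2m))=O(s/\eta)$ passes.

*Closing steps.* Here $p_{(r)}<\eta/r$ for all $r$, so $\lambda\le\eta L$. From $h_i\le p_i\log(\mathrm ed/p_i)$ and concavity,
$$s\le\lambda\log\frac{\mathrm end}\lambda\le\eta L\log\frac{\mathrm end}{\eta L}=O(\eta L^2).$$
Each block has at most one closing step. The cut points grow by a factor of at least $1+\gamma$ until they reach $n$, so there are $O(L/\gamma)=O(L^2/\eta)$ blocks. Closing steps therefore use $O(L^3/\eta)$ passes in total, and they contribute $O(\eta L^5)$ to $\sum_k\lambda_ks_k$.

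*Validity.* Every selected set with $m\ge2$ has $\lambda\le\frac12$. By Theorem 4(i) and step 5, the sampler is $(\varepsilon/100)$-certified on every positive target.

*Entropy accounting.* Consider the *reference run*, which omits the test in step 5 and reads committed values from a sample $X\sim p^\star$ independent of $\pi$. We use the entropy-profile calculation for random orders (Lavenant & Zanella, 2025; Chen et al., 2026). Put
$$g_t=\mathbb E_\pi H\big(X_{\pi(t+1)}\mid X_{\pi(1)},\dots,X_{\pi(t)}\big)\quad(0\le t<n),\qquad g_n=0 .$$
This sequence is nonincreasing and sums to $H(p^\star)$.

Fix $\pi$. The event that position $i$ is committed from a given reachable state $z$ is exactly the event that $X$ extends $z$. That state includes all earlier blocks. Since conditioning reduces entropy, the expected entropy of $i$ at its commit is at most its conditional entropy given the earlier blocks. With $b_j=t_{j+1}-t_j$, it follows that $\mathbb E\sum_ks_k\le\sum_jb_jg_{t_j}$. Since $b_j-1\le\gamma t_j$,
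$$\sum_jb_jg_{t_j}-H(p^\star)\le\sum_j(b_j-1)(g_{t_j}-g_{t_{j+1}})\le\gamma\sum_{t<n}(t+1)(g_t-g_{t+1})=\gamma H(p^\star).$$
By (1),
$$\mathbb E\sum_ks_k\le2H,\qquad\mathbb E\sum_k\mathrm{TC}(X_{S_k}\mid z_k)\le\gamma H.\tag{6}$$

*Cost of the reference run.* Apply Theorem 4(ii) with $\rho=8$ to each step with $m_k\ge2$. Using (6), the bounds for the two kinds of step, and $\sum_km_k=n$,
$$\mathbb E\sum_k\beta_k=O\big(\eta H+\eta L^5+L\gamma H+nd\,2^{-L}\big)=O(c\varepsilon).$$
Fix $c$ so that this expectation is at most $\varepsilon/1000$. The expected number of passes is at most some $\bar N=O((H+L^3)/\eta)=O(M^2/\varepsilon)$.

Let $\mathcal E$ be the set of pairs $(\pi,x)$ whose reference run has $\sum_k\beta_k\le\varepsilon/100$ and uses at most $10\bar N$ passes. By Markov's inequality, $\mathcal E$ has probability at least $0.8$.

*The actual run.* If the permutation and output of Algorithm 1 lie in $\mathcal E$, its run coincides with the reference run. By validity and (1), the divergence from the reference law of $(\pi,X)$ to the sampler's law is at most $0.01$. Pinsker's inequality bounds their total variation by $0.06$. The sampler therefore finishes within $10\bar N$ passes with probability at least $0.74$. Since $L=O(\ell)$, the claim follows. ∎

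### B.2 The hard target and the proof of Theorem 8(ii)

For $1\le H\le n$, choose $p\le\frac12$ with $h:=h_2(p)=H/(2n)$. The target $\nu_p^{\otimes n}$ has entropy at most $H$. From $h\le2\sqrt p$ we get $p\ge1/(16n^2)$. Hence $h\le p\log(\mathrm e/p)\le8p\log n$, that is,
$$np\ge\frac H{16\log n}.\tag{7}$$

Fix any run of an $\varepsilon$-certified sampler. Suppose that step $k$ commits $m_k$ positions after $q_k$ clamped passes, and let $N=\sum_k(1+q_k)$. Any law on $S_k$ that is consistent with the restrictions of these passes to $S_k$ extends to a consistent law on all positions, by keeping the others independent. Therefore
$$\beta_k\ge B_{q_k}(\nu_p^{\otimes m_k}).$$

Now assume the hypotheses of Theorem 8(ii). We may assume $N\le n^{1-\theta}$, since otherwise $N\ge H^2/\varepsilon$. We may also assume $\theta\log n\ge10$, since otherwise $H^2/\varepsilon\le2^{10/\theta}$ and $N\ge1$ suffices.

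Because $H\le\sqrt n$, we have $p\le h\le n^{-1/2}$, and so $h\ge\frac p2\log n$. The second bound of Proposition 6 gives $1\ge\frac12m_kp\log n-\log(2n^2)$. Thus $m_kp\le8$ in every step, and $(1-p)^{m_k}\ge4^{-8}$.

We discard two kinds of step.

- Steps with $m_k<(1+q_k)n^\theta/4$ commit at most $Nn^\theta/4\le n/4$ positions in total.
- Steps with $2^{q_k}\le m_k/2$ have $\beta_k\ge m_kh/2$ by Theorem 5(ii). They commit at most $2\varepsilon/h=4n\varepsilon/H\le n/4$ positions in total.

The remaining steps, say $t$ of them, commit at least $n/2$ positions. Each has $1+q_k>\log m_k\ge\frac\theta2\log n$, so $t\le2N/(\theta\log n)$. Each also has
$$\log\frac{m_k}{8(q_k+1)}\ge\theta\log n-5\ge\frac\theta2\log n .$$
The first bound of Proposition 6 then gives $\beta_k\ge c_1\theta(m_kp)^2\log n$, with $c_1>0$ absolute. By Cauchy–Schwarz and (7),
$$\varepsilon\ \ge\ c_1\theta\log n\cdot\frac{(np/2)^2}t\ \ge\ \frac{c_1\theta^2(np\log n)^2}{8N}\ \ge\ \frac{c_1\theta^2H^2}{2048\,N}.$$
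This holds in every run, which proves the claim. ∎

### B.3 Proof of Theorem 9

We use the target of Appendix B.2.

(i) By Theorem 5(iii), $\beta_k\ge(m_k-q_k-1)h$. Summing over steps gives $\varepsilon\ge(n-N)H/(2n)$.

(ii) Fix a run with $N\le n/4$ passes, and reduce to bits as in Appendix A.4. Apply Lemma 10 to all $N$ passes, including the baseline pass at each state $z_k$. The resulting mixture agrees with the entire run, and its conditional law on $S_k$ given $z_k$ is $R_{S_k}$.

Let $r_k$ count the saturated positions of $S_k$. There are at most $N$ steps and at most $N$ unsaturated positions, so $\sum_k(r_k-1)_+\ge n-2N\ge n/2$. Certification in hindsight gives $\sum_k\mathrm{TC}(R_{S_k})\le\varepsilon\le1$, so the second bound of Lemma 11 applies to every step. By Cauchy–Schwarz and (7),
$$\varepsilon\ \ge\ c_0p^2\sum_k(r_k-1)_+^2\ \ge\ \frac{c_0(np)^2}{4N}\ \ge\ \frac{c_0H^2}{1024\,N\log^2n}.$$
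Hence either $N>n/4$ or $N\ge c_0H^2/(1024\,\varepsilon\log^2n)$. ∎
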